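# Growth of the optimal input-to-state gain of mode-scheduled controllers under multi-channel and full-scale denial-of-service

Claude

*Autonomous unpublished manuscript*

**Abstract.** This article studies how much disturbance attenuation is lost when a Denial-of-Service (DoS) attack forces frequent changes of the sensor channel. The attack combines Multi-Channel DoS (MCDoS), with average dwell time $\tau_D$ and chatter bound $\varkappa\ge1$, and Full-Scale DoS (FSDoS), with bounded frequency and duration. The controllers are linear and of any order. Their coefficients may depend on time and on the present attack state, but not on the attack history. First, a lower bound on the Input-to-State Stability (ISS) gain is proved. Then, a two-rate observer is designed to give an upper bound. The bounds match for a controllable plant of order $n_p\ge2$ with a cyclic state matrix and at least two generic scalar sensors, when the required decay rate exceeds a plant-dependent threshold and the FSDoS parameters avoid a null set. The least gain is then of exact order $\tau_D^{\,1-(E+1)\lfloor\varkappa\rfloor(n_p-1)}$ as $\tau_D\to0$, where $E$ is the number of FSDoS intervals that can occur back to back. In contrast, a controller that records the attack has bounded gain.

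## 1. Introduction

Cyber-Physical Systems (CPSs) close their feedback loops over networks, and an attacker who jams a network can open the loop. A common defence is to transmit several sensor outputs over separate channels and to change channel when the one in use is jammed. The attacker then controls the switching signal of the closed loop.

De Persis and Tesi [2] modelled DoS by bounds on its frequency and duration, using the average dwell time of Hespanha and Morse [3]. Feng and Tesi [4] enlarged the class of tolerable attacks by means of a predictor, and Lu and Yang [5] treated multiple transmission channels. Basu and Kar [1] distinguished MCDoS, which leaves some sensor channel open, from FSDoS, which interrupts the loop. For a switched Luenberger observer, they gave sufficient conditions for ISS, including a lower bound on $\tau_D$ and an upper bound on $\varkappa$.

For stability alone, such restrictions can be relaxed by redesign. Cheng et al. [6] showed that high gain copes with any finite switching frequency when the modes are controllable. Sakha and Kamalapurkar [7] designed switching observers for two jointly observable channels with bounded residence times. For arbitrary switching in discrete time, Haimovich and Braslavsky [8] gave generic stabilizability conditions, Picchiotti et al. [9] characterized arbitrarily fast stabilization, and Alves Lima et al. [10] proved that state feedback needs no memory. High gain, however, causes peaking [11], and Chitour and Sigalotti [12] showed that a signal which switches the feedback on and off can exploit this.

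These works decide whether stability is possible, or analyze a particular design. We ask a different question: *if the controller is redesigned as well as possible for each $\tau_D$, how does its ISS gain grow as $\tau_D\to0$, and how do MCDoS and FSDoS interact in that growth?* The usual average dwell-time estimate charges a factor for each switching, but it does not show that any loss is unavoidable. We are not aware of an earlier lower bound on this gain.

The contribution of this article is an answer for *mode-scheduled* linear controllers, whose coefficients do not depend on the attack history. Let $\nu\ge2$ be the largest observability index of the channels, each assumed observable, and let the plant be controllable. Under a geometric condition on the sensors, for large enough decay rates and non-critical FSDoS parameters, Theorem 5.5 shows that the least gain satisfies
$$\gamma_\lambda(\tau_D)\asymp\tau_D^{\,1-(E+1)\lfloor\varkappa\rfloor(\nu-1)}.$$
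The geometric condition is generic for two or more scalar sensors when the state matrix is cyclic. Thus the chatter bound, which has no effect on the usual stability threshold, enters the *exponent* of the best achievable gain. Moreover, the effects of the two attacks multiply in the exponent. For sufficiently unstable plants, the same law holds for the ordinary ISS gain, with no prescribed rate.

The lower bound uses the duality between estimation and control, as in [13], and develops the idea of [12] of interrupting a transient. The upper bound uses controller resets, as in [14], and two observer speeds, as in [15].

*Notation:* $\|\cdot\|$ is the Euclidean or induced norm, and $|\cdot|$ is Lebesgue measure. We write $f\asymp g$ if $f/g$ lies between two positive constants for all small $\tau_D$. For a signal $w$,
$$\|w\|_{\lambda,t}:=\operatorname*{ess\,sup}_{0\le s\le t}e^{-\lambda(t-s)}\|w(s)\|.$$
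A matrix is cyclic if its minimal and characteristic polynomials agree, as when its eigenvalues are distinct. A property is generic if it holds outside the zero set of a nonzero polynomial.

## 2. Preliminaries

### 2.1. System description

The plant is
$$\dot x_p=Ax_p+Bu+w,\qquad y_i=C_ix_p,\quad i\in\{1,\dots,n_s\},\tag{1}$$
where $x_p\in\mathbb R^{n_p}$ is the state, $u$ is the input, $w$ is a locally bounded measurable disturbance, and $y_i$ is the output sent over channel $i$. The observability index of an observable channel is the least $j$ for which $C_i,C_iA,\dots,C_iA^{j-1}$ have no common nonzero null vector.

### 2.2. Multi-Channel DoS and Full-Scale DoS

An attack is a pair $(\sigma,\delta)$ of right-continuous, piecewise constant signals with finitely many discontinuities on bounded intervals. The signal $\sigma(t)\in\{1,\dots,n_s\}$ is the channel in use. MCDoS can impose its value by leaving only that channel open. The signal $\delta(t)$ equals $1$ during FSDoS and $0$ otherwise. The controller knows $(\sigma(t),\delta(t))$ and receives
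$$y(t)=(1-\delta(t))\,C_{\sigma(t)}x_p(t).\tag{2}$$
During FSDoS, the actuator holds its last input.

### 2.3. Assumptions: time-constrained attacks

Let $l(s,t)$ be the number of changes of $\sigma$ in $[s,t)$; a move from one channel to another counts once. Let $n(s,t)$ be the number of FSDoS onsets in $[s,t)$, where time $0$ is an onset if $\delta(0)=1$. Let $\Omega(s,t)$ be the part of $[s,t]$ on which $\delta=1$. The following constraints have the form used in [1, 2].

**Assumption 2.1.** There are $\varkappa\ge1$ and $\tau_D>0$ such that, for all $t\ge s\ge0$,
$$l(s,t)\le\varkappa+\frac{t-s}{\tau_D}.\tag{3}$$

**Assumption 2.2.** There are $\eta,\zeta\ge0$, $\tau_F>0$ and $T>1$ such that, for all $t\ge s\ge0$,
$$n(s,t)\le\eta+\frac{t-s}{\tau_F},\qquad|\Omega(s,t)|\le\zeta+\frac{t-s}{T}.\tag{4}$$

An attack satisfying (3) and (4) is *admissible*. All parameters except $\tau_D$ are kept fixed. Define
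$$N:=\lfloor\varkappa\rfloor,\qquad Q:=\frac{\zeta T}{T-1},\qquad 
E:=\begin{cases}0,&\text{if }\eta<1\text{ or }\zeta=0,\\ \lfloor\eta+Q/\tau_F\rfloor,&\text{otherwise.}\end{cases}\tag{5}$$
By (4), no FSDoS interval is longer than $Q$, and $E=0$ means that FSDoS cannot occur. The FSDoS parameters are *non-critical* if $E=0$ or if $\eta+Q/\tau_F$ is not an integer. In that case, $E$ is the largest number of FSDoS intervals of fixed lengths that can follow one another with arbitrarily short gaps.

## 3. Mode-scheduled control

### 3.1. Control architecture

A *mode-scheduled controller* has a state $\xi$ of any finite dimension and obeys
$$\dot\xi=F\xi+Gy,\qquad u=H\xi+Jy,\qquad \xi(t)=R\,\xi(t^-)+S\,y(t^-).\tag{6}$$
The matrices $F,G,H,J$ depend on $t$ and $(\sigma(t),\delta(t))$, and are measurable and locally bounded in $t$. The last equation applies at the discontinuities of the attack and on a prescribed, locally finite set of sampling instants. The matrices $R,S$ depend on $t$ and on the attack values at $t^-$ and $t$. The input held by the actuator is stored in $\xi$.

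*Remark 1.* The class includes switched Luenberger observers with continuous or periodic updates, finite banks of such observers with linear resets, and arbitrary dynamic extensions. There is no limit on gains or sampling rates. The class excludes online Riccati gains, timers restarted by the attack, samples of a new channel triggered by its arrival, and state-dependent event triggering.

### 3.2. Control objectives

**Definition 3.1.** Let $\lambda\ge0$ and $\chi:=(x_p,\xi)$. A controller has *gain $\gamma$ at rate $\lambda$* if there is a constant $M$ such that, for every admissible attack, initial state, disturbance and time $t$,
$$\|x_p(t)\|\le Me^{-\lambda t}\|\chi(0)\|+\gamma\|w\|_{\lambda,t},\qquad
\|\xi(t)\|\le M\big(e^{-\lambda t}\|\chi(0)\|+\|w\|_{\lambda,t}\big).\tag{7}$$
The infimum of $\gamma$ over all mode-scheduled controllers is denoted by $\gamma_\lambda(\tau_D)$.

For $\lambda>0$, (7) is exponential ISS. For $\lambda=0$, $\gamma$ is the ordinary peak-to-peak ISS gain from $w$ to $x_p$. The controller and $M$ may depend on all attack parameters, including $\tau_D$. The objective is to determine the order of $\gamma_\lambda(\tau_D)$ as $\tau_D\to0$.

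## 4. Lower bounds on the ISS gain under MCDoS and FSDoS

### 4.1. Masked subspaces

For $k\ge1$, let
$$\mathcal N_i^k:=\ker C_i\cap\ker C_iA\cap\dots\cap\ker C_iA^{k-1}.$$
To detect a state in $\mathcal N_i^k$ through channel $i$, one must differentiate the output at least $k$ times.

**Definition 4.1.** A nonzero $A$-invariant subspace $V$ is *$k$-masked* if
$$V=(V\cap\ker C_i)+\sum_{j=1}^{n_s}(V\cap\mathcal N_j^k)\qquad\text{for every }i.\tag{8}$$

For $p\in V$, let $q_i(p)$ and $z_i(p)$ be the norms of the orthogonal projections of $p$ onto $V\cap\ker C_i$ and $V\cap\mathcal N_i^k$, respectively. Then $z_i(p)\le q_i(p)\le\|p\|$. By (8) and equivalence of norms, there is $c\ge1$ such that
$$\|p\|\le c\max\{q_i(p),z_1(p),\dots,z_{n_s}(p)\}\qquad\text{for all }i\text{ and }p\in V.\tag{9}$$
Set $\lambda_0:=8c\|A\|$. We have not tried to optimize this constant.

### 4.2. ISS gain under repeated bursts

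The idea is as follows. To correct an error that the present channel cannot see, the controller must create a transient, and the attacker changes channel during that transient. The new error contains a component in some $\mathcal N_j^k$. Removing it before the attacker regains its budget requires a peak of relative size $\tau_D^{-k}$. A burst of $N$ changes compounds $N$ such peaks. An FSDoS interval then preserves the last peak while the MCDoS budget refills.

**Theorem 4.2.** *Suppose that (1) has a $k$-masked subspace and that the FSDoS parameters are non-critical. For every $\lambda>\lambda_0$, there is $c_1>0$ such that, for all small $\tau_D$,*
$$\gamma_\lambda(\tau_D)\ge c_1\,\tau_D^{\,1-(E+1)Nk}.\tag{10}$$
*A bound of the same form holds for $\gamma_0(\tau_D)$ if $A$ is replaced by $A+\alpha I$ with $\alpha>\lambda_0$.*

*Proof.* See the Appendix.

### 4.3. Weakly unstable plants

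With enough FSDoS, the ordinary ISS gain has a lower bound of the same type even when the instability is weak.

**Theorem 4.3.** *Suppose that $V$ is $k$-masked and that all eigenvalues of $A|_V$ have positive real part. There are FSDoS parameters such that, for every $\varkappa\ge1$, one has $\gamma_0(\tau_D)\ge c_1\tau_D^{\,1-Nk}$ for some $c_1>0$ and all small $\tau_D$.*

*Proof.* See the Appendix.

## 5. Resilient control logic

Throughout this section, $(A,B)$ is controllable, every $(A,C_i)$ is observable, and the largest observability index is $\nu\ge2$.

### 5.1. Two-rate observer

The design uses two standard ingredients, a deadbeat observer and a high-gain state feedback in the style of [6]. We state them with the estimates that will be needed.

**Lemma 5.1.** *There are $\Delta_0,\bar c>0$ with the following property. For each channel $i$ and each $\Delta\in(0,\Delta_0]$, there is $L_i^\Delta$ such that the transition matrix of*
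$$\dot e=Ae,\qquad e(t)=(I-L_i^\Delta C_i)e(t^-)\quad\text{at the multiples of }\Delta,$$
*satisfies $\|\Theta(t,s)\|\le\bar c\,\Delta^{-(\nu-1)}$ for all $t\ge s$, and $\Theta(t,s)=0$ if $t-s\ge\nu\Delta$.*

**Lemma 5.2.** *For each $\lambda\ge0$, there are $K$ and $\bar c$, independent of $\tau_D$ and $\varkappa$, with the following property. If $u=-K(x_p-e)$ outside FSDoS, where $e$ is any piecewise continuous signal, then*
$$\|x_p(t)\|\le\bar c\Big(e^{-\lambda t}\big(\|x_p(0)\|+\|u(0)\|\big)+\|e\|_{\lambda,t}+\|w\|_{\lambda,t}\Big).$$

*Proof.* See the Appendix for both lemmas.

Choose a slow period $\Delta_{\rm s}\le\Delta_0$, independent of $\tau_D$, and put $\ell:=2\nu\Delta_{\rm s}$. If $E\ge1$, take $\Delta_{\rm s}$ small enough that
$$\eta+\frac1{\tau_F}\Big(Q+\frac{E\ell T}{T-1}\Big)<E+1.\tag{11}$$
Choose the fast period
$$\Delta_{\rm f}:=\frac{(N+1-\varkappa)\,\tau_D}{N\nu}.\tag{12}$$
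The controller keeps two estimates, $\hat x_{\rm f}$ and $\hat x_{\rm s}$. Both follow $\dot{\hat x}=A\hat x+Bu$ between updates. Updates at the same instant are made in the following order.

1. At each multiple $t$ of its period $\Delta$ with $\delta(t^-)=0$, an estimate receives the correction $L_i^\Delta(y(t^-)-C_i\hat x(t^-))$, where $i=\sigma(t^-)$.
2. At an FSDoS onset, $\hat x_{\rm f}$ is overwritten by $\hat x_{\rm s}$.
3. At a change of $\sigma$ that is not an FSDoS onset, $\hat x_{\rm s}$ is overwritten by $\hat x_{\rm f}$.

Outside FSDoS, the input is $u=-K\hat x_{\rm s}$, and the unused hold register decays at rate $\lambda$. This controller has the form (6). The slow estimate avoids the last peak of the fast one unless the attacker spends another channel change to transfer it.

**Theorem 5.3.** *For every $\lambda\ge0$, there is $c_2>0$ such that, for all small $\tau_D$, this controller has gain at most*
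$$c_2\,\tau_D^{\,1-(E+1)N(\nu-1)}$$
*at rate $\lambda$.*

*Proof.* See the Appendix.

### 5.2. Optimal ISS gain

The bounds of Theorems 4.2 and 5.3 agree when $k=\nu-1$. The next lemma shows that this is common.

**Lemma 5.4.** *Let $A$ be cyclic, and let every channel have $n_y<n_p$ outputs. Put $\nu:=\lceil n_p/n_y\rceil$ and $n_r:=n_p-(\nu-1)n_y$. If $(n_s-1)n_r\ge n_y$, then, for generic $(C_1,\dots,C_{n_s})$, every channel has observability index $\nu$ and $\mathbb R^{n_p}$ is $(\nu-1)$-masked.*

*Proof.* See the Appendix.

The inequality holds whenever $n_s>n_y$. It also holds whenever $n_s\ge2$ and $n_y$ divides $n_p$.

**Theorem 5.5.** *Let $(A,B)$ be controllable and every $(A,C_i)$ observable, with largest observability index $\nu\ge2$. Suppose that there is a $(\nu-1)$-masked subspace and that the FSDoS parameters are non-critical. Then, for every $\lambda>\lambda_0$,*
$$\boxed{\ \gamma_\lambda(\tau_D)\asymp\tau_D^{\,1-(E+1)\lfloor\varkappa\rfloor(\nu-1)}.\ }$$
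*The same holds for $\gamma_0(\tau_D)$ if $A$ is replaced by $A+\alpha I$ with $\alpha>\lambda_0$. If $A$ is cyclic and $n_p\ge2$, the hypotheses on the sensors hold with $\nu=n_p$ for two or more generic scalar sensors.*

*Proof.* Combine Theorems 4.2 and 5.3 with Lemma 5.4. Replacing $A$ by $A+\alpha I$ changes neither controllability nor the observability indices. ∎

*Remark 2.* Consider
$$A=\begin{bmatrix}\alpha&-1\\1&\alpha\end{bmatrix},\qquad B=I,\qquad C_1=[1\ \ 0],\qquad C_2=[0\ \ 1].$$
Here $\nu=2$, and (9) holds on $\mathbb R^2$ with $k=1$ and $c=\sqrt2$. Hence, for $\alpha>8\sqrt2$, the least ordinary ISS gain is of order $\tau_D^{1-(E+1)N}$. Without FSDoS, it stays bounded if $\varkappa=1$ and grows like $\tau_D^{-1}$ if $\varkappa=2$. With $\varkappa=2$ and non-critical FSDoS parameters giving $E=2$, it grows like $\tau_D^{-5}$.

### 5.3. Recording the attack

The growth in Theorem 5.5 is caused by the controller's lack of attack memory. The classical moving-window estimator [16] avoids it.

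**Proposition 5.6.** *For every $\lambda\ge0$, there is a causal linear controller, with coefficients depending on the attack over a moving window of fixed length, that satisfies the first inequality in (7) with $\gamma$ independent of $\tau_D$ and $\varkappa$.*

*Proof.* See the Appendix.

## 6. Conclusion

This article has bounded the least ISS gain of mode-scheduled linear controllers under MCDoS and FSDoS. Under the hypotheses of Theorem 5.5, the bounds match. The exponent then contains the product of three integers: the number of channel changes in a burst, the number of bursts that FSDoS can link together, and the number of output derivatives needed to recover the state. A two-rate observer attains this order, and recording the attack removes the growth. The exact exponent is not determined here for small decay rates on weakly unstable plants, for critical FSDoS parameters, or for sensors without a $(\nu-1)$-masked subspace.

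## Appendix

### Proof of Theorem 4.2

Fix a controller with gain $\gamma$ at rate $\lambda$. In Steps 1–3, $\lambda\ge0$ is arbitrary. Put
$$A_\lambda:=A+\lambda I,\qquad b:=\|A\|+\lambda+1,\qquad h:=N\tau_D,\qquad\theta:=\frac1{8c(bh)^k}.$$
Take $\tau_D$ so small that $bh\le1/(10c^2)$. Then $\theta\ge1$.

**Step 1: the adjoint response.** By (8), some $V\cap\ker C_{i_0}$ contains a unit vector $\rho$. Fix a large horizon $\bar t$. For a given attack, let $\Phi(\bar t,s)$ map $x_p(s)$ to $x_p(\bar t)$ when $\xi(s)=0$ and $w=0$. The state at $s$ is taken after any jump. For $0\le r\le\bar t$, define $p(r)\in V$ by
$$p(r)^\top v=e^{\lambda r}\rho^\top\Phi(\bar t,\bar t-r)\,v\qquad\text{for all }v\in V.$$
Then $p$ is bounded and piecewise continuous, and $p(0)=\rho$. From now on, time means the backward variable $r$, in which attacks are constant on intervals $(r_0,r_1]$. We use three properties.

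**(P1)** The restriction of $p$ to $[0,r]$ depends only on the attack on $[0,r]$. This follows from the form of (6).

**(P2)** Let the attack be constant on $(r_0,r_1]$, and let $v\in V$. If $\delta=1$ or $C_\sigma v=0$ there, then $p^\top v$ is absolutely continuous on $[r_0,r_1]$, with derivative $p^\top A_\lambda v$.

Indeed, the closed-loop state $(v,0)$ then produces $y=0$. Hence the flow matrix maps it to $(Av,0)$, and every jump in the corresponding forward interval $(\bar t-r_1,\bar t-r_0]$ fixes it. The claim follows by differentiating the transition matrix with respect to its initial time.

**(P3)** For every admissible attack, $\int_0^{\bar t}\|p\|\,dr\le\gamma$.

To see this, take $\chi(0)=0$ and $w(\bar t-r)=e^{\lambda r}p(r)/\|p(r)\|$, with $w=0$ where $p=0$. Then $\|w\|_{\lambda,\bar t}\le1$ and $\rho^\top x_p(\bar t)=\int_0^{\bar t}\|p\|\,dr$.

By (P1), we may build the attack successively in $r$, starting with channel $i_0$. We may also inspect one continuation and then alter it after a chosen time. A partial attack is always completed by keeping its last channel, without FSDoS. The admissibility of all attacks used is checked in Steps 3 and 5.

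Write $q_i(r):=q_i(p(r))$ and $z_i(r):=z_i(p(r))$. The *level* at time $r$ is $q_i(r)$, where $i$ is the channel in use at $r$. The initial level is $1$. While channel $i$ is used without FSDoS, (P2) shows that $q_i$ is absolutely continuous and that, almost everywhere,
$$|\dot q_i|\le b\|p\|,\qquad\dot q_i\ge\lambda q_i-\|A\|\,\|p\|.\tag{13}$$
For an admissible completion after $r_0\le\bar t-1$, (13) and (P3) give $q_i(r_0)\le\|p(r)\|+b\gamma$ for $r\ge r_0$. Averaging over $[r_0,r_0+1]$ yields
$$\text{level at }r_0\ \le\ (1+b)\gamma.\tag{14}$$

**Step 2: two alternatives.** Call a pair $(r,j)$ *exposed* if $z_j(r)\ge\|p(r)\|/c$. Since $z_i\le q_i$, inequality (9) implies
$$\|p(r)\|>c\,q_i(r)\quad\Longrightarrow\quad(r,j)\text{ is exposed for some }j\ne i.\tag{15}$$

**Lemma A.1.** *Let channel $i$ be used without FSDoS on $(r_0,r_0+d]$, and let $\mu:=q_i(r_0)>0$. Then at least one of the following holds.*

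*(a) $q_i(r_0+d)\ge\mu e^{(\lambda-\lambda_0)d}$.*

*(b) There is an exposed pair $(r_1,j)$ with $r_0<r_1<r_0+d$, $j\ne i$ and $z_j(r_1)\ge4\mu e^{(\lambda-\lambda_0)(r_1-r_0)}$.*

*Proof.* Let $Z$ be the set of $r\in(r_0,r_0+d)$ with $\|p(r)\|>8c\,q_i(r)$. Before $\inf Z$, or on the whole interval if $Z$ is empty, (13) gives $\dot q_i\ge(\lambda-\lambda_0)q_i$. If $Z$ is empty, this proves (a). Otherwise, continuity of $q_i$ gives $r_1\in Z$ with
$$q_i(r_1)\ge\tfrac12\mu e^{(\lambda-\lambda_0)(r_1-r_0)}.$$
By (15), some $(r_1,j)$ with $j\ne i$ is exposed, and $z_j(r_1)\ge\|p(r_1)\|/c>8q_i(r_1)$. ∎

**Lemma A.2.** *Let $(r_0,i)$ be exposed, with $\mu:=z_i(r_0)>0$, and let channel $i$ be used without FSDoS on $(r_0,r_0+h]$. Then at least one of the following holds.*

*(a) $q_i(r_0+h)\ge\mu/2$.*

*(b) $\int_{r_0}^{r_0+h}\|p\|\,dr\ge2c\theta h\mu$, and there is an exposed pair $(r_1,j)$ with $r_0<r_1\le r_0+h$, $j\ne i$ and $\|p(r_1)\|\ge c\theta\mu$. In particular, $z_j(r_1)\ge\theta\mu$.*

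*Proof.* Choose a unit vector $v\in V\cap\mathcal N_i^k$ with $p(r_0)^\top v=\mu$, and put $f(r):=p(r)^\top v$. For $m<k$, the vector $A_\lambda^mv$ lies in $V\cap\ker C_i$. By (P2), $f^{(k-1)}$ is absolutely continuous and $f^{(m)}=p^\top A_\lambda^mv$ for $m\le k$. Since $\|p(r_0)\|\le c\mu$, Taylor's formula gives
$$|f(r_0+h)-\mu|\le c\mu(e^{bh}-1)+b^kh^{k-1}\int_{r_0}^{r_0+h}\|p\|\,dr.$$
The first term on the right is at most $\mu/4$. If (a) fails, then $f(r_0+h)<\mu/2$. The integral is therefore at least $\mu/(4b^kh^{k-1})=2c\theta h\mu$.

Let $P$ be the supremum of $\|p\|$ on $(r_0,r_0+h]$, so that $P\ge2c\theta\mu$. Choose $r_1$ in this interval with $\|p(r_1)\|>P/2$. By (13),
$$q_i(r_1)\le c\mu+bhP\le\big(4c(bh)^k+bh\big)P\le5cbhP\le\frac P{2c}.$$
Thus $\|p(r_1)\|>c\,q_i(r_1)$, and (15) completes the proof. ∎

**Step 3: bursts and FSDoS intervals.** Call a time $r$ *rested* if $r=0$ or if $\sigma$ is constant on $(r-h,r]$. The attack is made of two operations.

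*Burst.* Start from an exposed pair $(r_1,j)$ with $z_j(r_1)\ge4\mu$. Change to channel $j$ at $r_1$ and apply Lemma A.2. If (b) holds, change channel at the new exposed pair and apply the lemma again. Stop as soon as (a) holds, or after $N$ applications, without making a further change. A burst contains at most $N$ changes and lasts at most $Nh$. There are two outcomes.

- The burst *recovers* if it stops with (a). Since $\theta\ge1$, it then ends at a rested time with level at least $2\mu$.
- The burst is *complete* if (b) holds $N$ times. The last application starts from a value of at least $4\mu\theta^{N-1}$. By (P3), it gives a time $r'$, later than the last change, such that
$$\gamma\ge\mu\theta^Nh,\qquad\|p(r')\|\ge c\mu\theta^N.\tag{16}$$

*FSDoS interval.* Impose FSDoS on $(r',r'+d]$, where $d\ge2h$. By (P2),
$$p(r'+d)^\top v=p(r')^\top e^{A_\lambda d}v\qquad\text{for }v\in V,$$
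regardless of $\sigma$. By (9), some channel $j$ satisfies $q_j(r'+d)\ge\|p(r'+d)\|/c$. Change to it at the midpoint of the interval, if it is not already in use. Then $r'+d$ is rested, and
$$\text{level at }r'+d\ \ge\ \frac{\|p(r')\|}{c\,\big\|e^{-A_\lambda d}|_V\big\|}.\tag{17}$$

Every burst below starts after a rested time, with no intervening change. The channel changes therefore form groups of at most $N$, and different groups are at least $h$ apart. An interval that meets $g$ groups has length at least $(g-1)h$. It contains at most $gN\le N+(\text{its length})/\tau_D$ changes, so (3) holds.

**Step 4: the attack.** Now let $\lambda>\lambda_0$, and choose $d_0>0$ with $e^{(\lambda-\lambda_0)d_0}>(1+b)\gamma$. At a rested time with level $\mu\ge1$, apply Lemma A.1 with $d=d_0$. Alternative (a) would contradict (14). Hence (b) holds, and we run a burst.

If the burst recovers, the level has at least doubled, and we repeat the procedure. If it is complete, we impose an FSDoS interval from the time $r'$ in (16). Since $\lambda\ge\|A\|$, we have $\|e^{-A_\lambda d}\|\le1$. By (16) and (17), the next rested time has level at least $\mu\theta^N$, and we again repeat the procedure. We stop at complete burst number $E+1$, having used $E$ FSDoS intervals.

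The levels at these successive rested times do not decrease. By (14), there are at most $\log_2((1+b)\gamma)$ recoveries. The FSDoS intervals will have total length at most $Q$. Thus all times inspected are at most
$$\big(\log_2((1+b)\gamma)+E+2\big)(d_0+Nh)+Q.$$
This number does not depend on $\bar t$, so we choose $\bar t$ to exceed it by $1$.

The level before the last complete burst is at least $\theta^{EN}$. Therefore (16) gives
$$\gamma\ge h\,\theta^{(E+1)N}=N\tau_D\big(8c(bN\tau_D)^k\big)^{-(E+1)N},$$
which is (10).

**Step 5: the FSDoS constraints.** Suppose $E\ge1$. By non-criticality, there is $D\in(0,Q)$ with $E\le\eta+D/\tau_F$. Give length $Q-D$ to the first FSDoS interval constructed, which is the last in forward time. If $E\ge2$, give length $D/(E-1)$ to each of the others. For small $\tau_D$, all these lengths are at least $2h$.

In forward time, $|\Omega(s,t)|\le\min\{Q,t-s\}$. Hence
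$$|\Omega(s,t)|\le\Big(1-\frac1T\Big)Q+\frac{t-s}T=\zeta+\frac{t-s}T.$$
If $E=1$, the frequency bound follows from $\eta\ge1$. If $E\ge2$, an interval containing $m+1$ onsets has length at least $mD/(E-1)$. The inequality
$$m+1\le\eta+\frac{mD}{(E-1)\tau_F}$$
is affine in $m$ and holds at $m=0$ and $m=E-1$. It therefore holds in between. This proves (4), also when only some of the intervals are used.

Finally, consider the plant with matrix $A+\alpha I$ at rate $0$. Its adjoint response satisfies (P1)–(P3) with $A_\lambda$ replaced by $A+\alpha I$. These are the only properties of $p$ used above, so the proof applies with $\lambda=\alpha$. ∎

### Proof of Theorem 4.3

Use Steps 1–3 above with $\lambda=0$, and assume also that $Nh\le1$. Choose $Q_0\ge1$ such that
$$\big\|e^{-AQ_0}|_V\big\|\le\frac{e^{-2\lambda_0}}{2c},$$
and set
$$\eta=1,\qquad\tau_F=Q_0+1,\qquad T=1+\frac1{Q_0},\qquad\zeta=\frac{Q_0}{Q_0+1}.$$
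FSDoS intervals of length $Q_0$, separated by gaps of length at least $1$, satisfy (4). Indeed, their onsets are at least $\tau_F$ apart. If $[s,t]$ meets $m\ge1$ of them, then
$$|\Omega(s,t)|\le\min\{mQ_0,\ t-s-m+1\}.$$
Averaging these bounds with weights $1/(Q_0+1)$ and $Q_0/(Q_0+1)$ gives the duration bound.

Start from a rested time $r_0$ with level $\mu\ge1$. Apply Lemma A.1 with end point $r_0+1$, and run a burst if (b) holds. If the burst recovers at time $r$, the level is at least $\mu e^{-\lambda_0(r-r_0)}$. Repeat with the same end point as long as $r<r_0+1$.

A recovering burst lasts between $h$ and $1$. After finitely many steps, either a burst is complete, or we reach a time in $[r_0+1,r_0+2]$ with level at least $\mu e^{-2\lambda_0}$. In the first case, (16) gives $\gamma\ge e^{-\lambda_0}\theta^Nh$, as required. In the second case, impose FSDoS for time $Q_0$. By (17), the next rested time has level at least $2\mu$.

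By (14), the second case occurs at most $\log_2((1+b)\gamma)$ times, and each occurrence takes time at most $Q_0+2$. For large $\bar t$, the first case must therefore occur. ∎

### Proof of Lemma 5.1

Fix a channel, and denote the rows of its output matrix $C$ by $C^{(a)}$. By observability, there are integers $0\le\nu_a\le\nu$ such that the rows $C^{(a)}A^j$, $0\le j<\nu_a$, form a basis. Let $W$ be the square matrix with rows $C^{(a)}e^{-jA\Delta}$, indexed by the same pairs $(a,j)$.

The rows $C^{(a)}\big((I-e^{-A\Delta})/\Delta\big)^j$ converge to that basis as $\Delta\to0$. They are combinations of the rows of $W$, with coefficients $O(\Delta^{-(\nu-1)})$. Hence $\|W\|=O(1)$ and $\|W^{-1}\|=O(\Delta^{-(\nu-1)})$.

Let column $a$ of $L^\Delta$ be column $(a,0)$ of $W^{-1}$, or zero if $\nu_a=0$. In the coordinates $We$, a correction sets every coordinate $(a,0)$ to zero and leaves the others unchanged. A flow of length $\Delta$ followed by a correction moves coordinate $(a,j-1)$ to $(a,j)$ and inserts zero at $(a,0)$.

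Thus $\|We\|$ does not increase from one correction to the next, and $We=0$ after $\nu$ corrections. The initial and final flows last at most $\Delta$, so both claims follow. ∎

### Proof of Lemma 5.2

By a preliminary feedback (Heymann's lemma) and a fixed change of coordinates, reduce $(A,B)$ to a single-input companion form. For $\omega\ge1$, place the poles at $-\omega,\dots,-n_p\omega$. Scaling by $\operatorname{diag}(1,\omega,\dots,\omega^{n_p-1})$ gives
$$\|K\|\le c_3\omega^{n_p},\qquad\|e^{(A-BK)t}\|\le c_3\omega^{n_p-1}e^{-\omega t},$$
where $c_3$ does not depend on $\omega$.

Write $u=u_0+u_1$, where $u_0=-Kx_p$ and $u_1=Ke$ outside FSDoS, and both parts are held during FSDoS. An initially held input is assigned to $u_0$. Then $\|u_1\|_{\lambda,t}\le\|K\|e^{\lambda Q}\|e\|_{\lambda,t}$.

The pair $(x_p,u_0)$ obeys a linear system driven by $Bu_1+w$. Without this input, an FSDoS-free piece of length $d$ multiplies its norm by at most a constant times $\omega^{2n_p}e^{-\omega d}$. An FSDoS piece multiplies it by at most a constant, because its length is at most $Q$.

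The interval $[s,t)$ contains at most $n(s,t)+1$ pieces of each kind. The transition matrix is therefore bounded by
$$\big(c_4\omega^{2n_p}\big)^{n(s,t)+1}e^{-\omega(t-s-|\Omega(s,t)|)},$$
with $c_4\ge1$ independent of $\omega$. By (4), this decays at rate
$$\omega\Big(1-\frac1T\Big)-\frac{\ln(c_4\omega^{2n_p})}{\tau_F}.$$
Choose $\omega$ so that this rate exceeds $\lambda+1$. Variation of constants gives the claim. ∎

### Proof of Theorem 5.3

Put $k:=\nu-1$, and assume $\tau_D\le\min\{1,\ell/2,\Delta_0\}$. The symbol $\bar c$ denotes constants independent of $\tau_D$. Let
$$e_{\rm f}:=x_p-\hat x_{\rm f},\qquad e_{\rm s}:=x_p-\hat x_{\rm s},\qquad\bar e:=\max\{\|e_{\rm f}\|,\|e_{\rm s}\|\}.$$
The errors do not depend on $u$. In Steps 1 and 2, take $w=0$.

**Step 1: an interval without FSDoS.** Suppose $\delta=0$ on $[s,t)$. Let $\iota_1<\dots<\iota_g$ be the instants in $(s,t]$ at which rule 3 is applied. If $g=0$, then $e_{\rm s}(t)=\Theta_{\rm s}(t,s)e_{\rm s}(s)$. Otherwise,
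$$e_{\rm s}(t)=\Theta_{\rm s}(t,\iota_g)\,\Theta_{\rm f}(\iota_g,\iota_{g-1})\cdots\Theta_{\rm f}(\iota_1,s)\,e_{\rm f}(s).\tag{18}$$
Each factor is a single-channel transition matrix from Lemma 5.1, with the slow or the fast period.

By (3), any $N+1$ consecutive changes span a time of at least $(N+1-\varkappa)\tau_D=N\nu\Delta_{\rm f}$. One of the $N$ gaps between them therefore has length at least $\nu\Delta_{\rm f}$, and its fast factor vanishes. Consequently, the fast product in (18) is nonzero only if $g\le N$ and $\iota_g-s<N\nu\Delta_{\rm f}\le\tau_D$. We obtain the following facts.

- **(i)** Always, $\|e_{\rm s}(t)\|\le\bar c\,\tau_D^{-Nk}\bar e(s)$.
- **(ii)** Unless $g\ge1$ and $\iota_g-\tau_D<s<\iota_g$, we have $\|e_{\rm s}(t)\|\le\bar c\,\bar e(s)$.
- **(iii)** If $t-s\ge\ell$, then $\bar e(t)=0$.

For (iii), either the fast product vanishes, or the last single-channel piece has length at least $\ell/2=\nu\Delta_{\rm s}\ge\nu\Delta_{\rm f}$. In both cases, both errors vanish. The same factorization gives $\|e_{\rm f}(t)\|\le\bar c\,\tau_D^{-(N+1)k}\bar e(s)$.

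**Step 2: an arbitrary interval.** At an FSDoS onset, rule 2 makes $\bar e=\|e_{\rm s}\|$. During FSDoS, there are no corrections, and a reset only copies an error. Hence $\bar e$ grows there by a factor of at most $e^{\|A\|Q}$.

If $[s,t)$ contains an FSDoS-free interval of length $\ell$, then $\bar e(t)=0$ by (iii). Otherwise, we claim that $[s,t)$ meets at most $E$ FSDoS intervals. This is clear if $E=0$. If $E\ge1$ and the claim fails, there are $E+1$ consecutive FSDoS intervals with gaps shorter than $\ell$. Their total span $D$ satisfies
$$D-E\ell\le\zeta+\frac DT,\qquad E+1\le\eta+\frac D{\tau_F}.$$
These inequalities contradict (11).

Thus a nonzero response at $t$ requires $t-s\le\bar\ell:=EQ+(E+1)\ell$. In that case, at most $E$ FSDoS-free pieces of $[s,t)$ follow an FSDoS piece, and there is at most one initial FSDoS-free piece. Apply (i) to the former pieces, and (i) or (ii) to the latter. This gives
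$$\|e_{\rm s}(t)\|\le\bar c\,\tau_D^{-ENk}\,\bar e(s),\tag{19}$$
unless $s$ is exceptional in the sense of (ii) for the initial piece. For exceptional $s$, there is one further factor $\tau_D^{-Nk}$.

For fixed $t$, the times $s$ with nonzero response lie in at most $E+1$ maximal FSDoS-free subintervals of $[0,t)$. Each subinterval has at most one last application of rule 3. Hence the exceptional times with nonzero response form a set of measure at most $(E+1)\tau_D$.

**Step 3: the disturbance.** The disturbance enters both error equations additively. By variation of constants and (19), its contribution to $\|e_{\rm s}(t)\|$ is at most
$$\bar c\Big(\tau_D^{-ENk}+\tau_D^{\,1-(E+1)Nk}\Big)e^{\lambda\bar\ell}\,\|w\|_{\lambda,t}
\le\bar c\,\tau_D^{\,1-(E+1)Nk}\,\|w\|_{\lambda,t},$$
because $Nk\ge1$. The contribution of the initial errors is uniformly bounded over admissible attacks and vanishes for $t>\bar\ell$. Lemma 5.2, with $e=e_{\rm s}$, now gives the first inequality in (7) with the stated gain.

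The error $e_{\rm f}$ obeys an estimate of the same form, with a larger constant that may depend on $\tau_D$. Each estimate is $x_p$ minus its error, and the hold register stores $-K\hat x_{\rm s}$ for at most $Q$ time units before decaying. This gives the second inequality in (7). ∎

### Proof of Lemma 5.4

Put $k:=\nu-1$. It suffices to show that each of the following properties is generic.

1. The rows of $C_j,\dots,C_jA^{\nu-1}$ have rank $n_p$.
2. The rows of $C_j,\dots,C_jA^{k-1}$ are independent.
3. The matrix $C_i$ maps $\sum_{j\ne i}\mathcal N_j^k$ onto $\mathbb R^{n_y}$.

Indeed, property 1 gives index $\nu$, because $kn_y<n_p$, and property 3 gives (8) with $V=\mathbb R^{n_p}$. The first two properties are full-rank conditions. Where property 2 holds, the orthogonal projector onto $\mathcal N_j^k$ is rational in $C_j$. Property 3 is then a full-rank condition on a rational matrix. It is therefore enough to give an example of property 1, and an example of properties 2 and 3 together for each $i$.

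Choose a scalar shift $\tilde A$ of $A$ that is invertible. Since $A$ is cyclic, there is a row $f$ such that $f,f\tilde A,\dots,f\tilde A^{n_p-1}$ are independent. The rows $f\tilde A^{a\nu}$, $0\le a<n_y$, give property 1.

Next, choose $v\ne0$ with $f\tilde A^mv=0$ for $0\le m\le n_p-2$. Then $f\tilde A^{n_p-1}v\ne0$, so $v,\tilde Av,\dots,\tilde A^{n_p-1}v$ are independent. Label the channels other than $i$ by $j=0,\dots,n_s-2$, and give $C_j$ the rows $f\tilde A^{ak-jn_r}$, $0\le a<n_y$. These channels satisfy property 2, and
$$\mathcal N_j^k=\operatorname{span}\{\tilde A^mv:\ jn_r\le m<(j+1)n_r\}.$$
Their sum has dimension $\min\{n_p,(n_s-1)n_r\}\ge n_y$. A generic $C_i$ maps this sum onto $\mathbb R^{n_y}$ and also satisfies property 2. ∎

### Proof of Proposition 5.6

Let $d:=(\zeta+n_s)T/(T-1)$. By (4), every window of length $d$ contains at least $n_s$ time units without FSDoS. Some channel is therefore received on a subset of measure at least $1$. For $t\ge d$, put
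$$\Psi(t,s):=(1-\delta(s))\,C_{\sigma(s)}e^{A(s-t)},\qquad\mathcal G(t):=\int_{t-d}^t\Psi(t,s)^\top\Psi(t,s)\,ds.$$

These Gramians are uniformly positive definite. Otherwise, by compactness, there would be a channel $i$, a unit vector $x$ and sets $Z_m\subset[-d,0]$ with $|Z_m|\ge1$ and
$$\int_{Z_m}\|C_ie^{As}x\|^2ds\to0.$$
This is impossible, because observability makes $C_ie^{As}x$ a nonzero analytic function, whose zero set has measure zero.

Take $\hat x(t)=0$ for $t<d$. For $t\ge d$, take
$$\hat x(t)=\mathcal G(t)^{-1}\int_{t-d}^t\Psi(t,s)^\top\Big(y(s)+C_{\sigma(s)}\int_s^te^{A(s-s')}Bu(s')\,ds'\Big)ds.$$
Substitution of (1) shows that, for $t\ge d$, the error $\|x_p(t)-\hat x(t)\|$ is at most a constant times $\operatorname*{ess\,sup}_{[t-d,t]}\|w\|$. The constant does not depend on $\sigma$. On $[0,d)$, the error equals $x_p$, and the input is zero apart from an initially held value. Lemma 5.2, with $u=-K\hat x$ outside FSDoS, completes the proof. ∎
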